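# A Short Proof of the Inclusion Theorem for Defeasible Logics under Kunen's Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variants of defeasible logic draw different conclusions from the same theory. The inclusion theorem of Antoniou, Billington, Governatori and Maher arranges five kinds of conclusion in a strict chain, from definite provability to support. We give a short proof of this theorem in its original setting: finitely many rules, an acyclic superiority relation, and Kunen's semantics. The logics concerned are built from three operators on three-valued valuations. Two inequalities between these operators reduce the induction step to a single line, which treats positive and negative conclusions together.

## Introduction

Defeasible logics (Nute 1994) settle conflicts between rules by means of priorities, and there is more than one reasonable way to do so. A logic may block ambiguity or propagate it. It may let the rules for a literal act as a team, or require one rule to overcome all opposition. Anyone choosing among these logics needs to know how their conclusions are related.

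Theorem 9 of (Antoniou, Billington, Governatori and Maher 2000), a paper we call ABGM, gives an answer:

$$+\Delta \subset +\partial_{a,ntd} \subset +\partial_a \subset +\partial \subset +\Sigma .$$

The difficulty is that failing to prove one literal can help to prove another. A logic with a more demanding inference rule therefore need not have fewer conclusions, and a proof must keep track of both success and failure in several logics.

ABGM state the theorem without proof. An inclusion theorem for the logics presented by inference rules is proved in (Billington, Antoniou, Governatori and Maher 2010). The closest work to ours is (Governatori and Maher 2017), which extends that result to annotated theories and further forms of support, by induction on the stages of Fitting's operator. The seven-term chain proved below appears there. Our contribution is the proof.

In this paper we compare operators before comparing logics. Each operator takes two independent arguments, the evidence for a literal and the evidence against it. Three operators suffice, and they are ordered for *all* values of their arguments. Once this is known, the induction needs no reasoning about rules or priorities.

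The next section defines the logics. We then introduce the operators, prove the theorem for finite rule sets with acyclic priorities under Kunen's semantics, and compare the argument with earlier work. No result of ABGM is used in the proof.

## Defeasible Logics

### Defeasible Theories

A *defeasible theory* $D=(F,R,>)$ consists of a set $F$ of literals (the facts), a finite set $R$ of named rules, and an acyclic relation $>$ on $R$. Each rule $r$ has a finite set $A(r)$ of literals as its body and a literal as its head. It is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). We write $\sim q$ for the complement of $q$, $R[q]$ for the rules with head $q$, and $R_{sd}[q]$ for the strict and defeasible ones among them.

A rule with variables stands for its ground instances, which inherit its name and priorities. There may be infinitely many instances, but there are finitely many names. Hence every nonempty set of instances has a member that is maximal in that set for the transitive closure of $>$. From now on, rules and literals are ground.

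### The Meta-programs

The theory is encoded by the predicates `fact`, `strict`, `supportive_rule` (strict or defeasible), `rule` (any kind) and `sup` (the relation $>$). The predicates for rules take a name, a head and a body. We recall the clauses of ABGM with their numbering. An atom such as `defeasibly(B)`, where `B` is a body, abbreviates a conjunction over its members.

```
c1   definitely(X)  :- fact(X).
c2   definitely(X)  :- strict(R,X,B), definitely(B).
c3   defeasibly(X)  :- definitely(X).
c4   defeasibly(X)  :- not definitely(~X), supportive_rule(R,X,B),
                       defeasibly(B), not overruled(R,X).
c6   defeated(S,~X) :- sup(T,S), supportive_rule(T,X,B), defeasibly(B).
c7   supported(X)   :- definitely(X).
c9   supported(X)   :- supportive_rule(R,X,B), supported(B),
                       not beaten(R,X).
c10  beaten(R,X)    :- rule(S,~X,B), defeasibly(B), sup(S,R).
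```

A logic is obtained by adding exactly one of the following clauses.

```
c5   overruled(R,X) :- rule(S,~X,B), defeasibly(B), not defeated(S,~X).
c11  overruled(R,X) :- rule(S,~X,B), supported(B), not defeated(S,~X).
c13  overruled(R,X) :- rule(S,~X,B), supported(B), not sup(R,S).
```

Clause $c5$ gives $DL$, which blocks ambiguity and has team defeat. Clause $c11$ gives ambiguity propagation with team defeat, and $c13$ gives it without. In the last case $c6$ is never called. (ABGM's final list of clauses for that logic leaves $c7$, $c9$ and $c10$ implicit. Their construction retains them, as $c13$ requires.)

### Kunen's Semantics

We use the truth values $0<\frac12<1$, where $\frac12$ means undefined. Conjunction is minimum, disjunction is maximum, and `not` is $\overline v=1-v$. An empty conjunction is $1$ and an empty disjunction is $0$.

The *stages* of a program are the iterates of the operator of (Fitting 1985). At stage $0$ every ground atom has value $\frac12$. Its value at stage $k+1$ is the disjunction of the bodies of its ground clauses, evaluated at stage $k$.

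Write $I\sqsubseteq J$ if $J$ agrees with $I$ wherever $I$ is $0$ or $1$. The connectives are monotone for $\sqsubseteq$, so the stages increase in this order and each atom changes value at most once. Its eventual value is its value in *Kunen's semantics* (Kunen 1987). This is the semantics under which ABGM identify $c1$–$c6$ with $DL$, following (Maher and Governatori 1999).

## Three Operators

### The Recurrences

A *valuation* $x$ assigns a truth value to each literal. We order valuations pointwise by $\le$, and put $x(r)=\bigwedge_{p\in A(r)}x(p)$ for a rule $r$.

Fix valuations $x,y$ and a literal $q$. With $r,t$ ranging over $R_{sd}[q]$ and $s$ over $R[\sim q]$, let

$$
\begin{aligned}
\nu&=\bigvee_r\Big(x(r)\wedge\bigwedge_{s:\,r\not>s}\overline{y(s)}\Big),\\
\tau&=\Big(\bigvee_r x(r)\Big)\wedge\bigwedge_s\Big(\overline{y(s)}\vee\bigvee_{t:\,t>s}x(t)\Big),\\
\sigma&=\bigvee_r\Big(x(r)\wedge\bigwedge_{s:\,s>r}\overline{y(s)}\Big).
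\end{aligned}
$$

Each asks for an applicable rule for $q$. In addition, $\nu$ asks that this rule beat every attacker, $\tau$ that every attacker be beaten by some applicable rule for $q$, and $\sigma$ that no attacker beat this rule. Given a valuation $d$, representing definite provability, define

$$
\begin{aligned}
\mathsf N(x,y)(q)&=d(q)\vee\big(\overline{d(\sim q)}\wedge\nu\big),\\
\mathsf T(x,y)(q)&=d(q)\vee\big(\overline{d(\sim q)}\wedge\tau\big),\\
\mathsf S(x,y)(q)&=d(q)\vee\sigma .
\end{aligned}
$$

We form seven sequences of valuations, all constantly $\frac12$ at $k=0$. Let $d_{k+1}(q)$ be $1$ if $q\in F$, and otherwise the disjunction of $d_k(r)$ over the strict rules $r$ for $q$. Taking $d=d_k$ in the operators, let

$$
\begin{aligned}
n_{k+1}&=\mathsf N(n_k,n'_k), &\quad n'_{k+1}&=\mathsf S(n'_k,n_k) &\quad&\text{for } c13,\\
a_{k+1}&=\mathsf T(a_k,a'_k), & a'_{k+1}&=\mathsf S(a'_k,a_k) &&\text{for } c11,\\
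b_{k+1}&=\mathsf T(b_k,b_k), & b'_{k+1}&=\mathsf S(b'_k,b_k) &&\text{for } c5.
\end{aligned}
$$

These are the three programs with their auxiliary predicates unfolded. For completeness we include the routine check that unfolding preserves the semantics.

**Proposition 1** *At each literal, each sequence is eventually constant. In each row, the two limits are the values of* `defeasibly` *and* `supported`*, respectively, in Kunen's semantics of the corresponding program. The limit of $d_k$ is the value of* `definitely`*.*

*Proof.* Call these three predicates *main*. In their clauses, repeatedly replace each non-main atom by the disjunction of its clause bodies. All recursion passes through a main predicate, so this stops at some depth $\ell$. By De Morgan's laws, `not overruled` becomes the conjunction over $s$ in $\nu$ (for $c13$) or in $\tau$ (for $c5$ and $c11$), and `not beaten` becomes the one in $\sigma$. The unfolded formulas thus define one step $\Psi$ of the recurrences for $d_k$ and the row concerned. The map $\Psi$ is monotone for $\sqsubseteq$.

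Let $I_j$ be stage $j$ restricted to main atoms. Then $I_{j+1}$ is given by the same unfolded formulas, except that an atom at depth $i$ is read at stage $j-i$, and unfolding stops with value $\frac12$ on reaching stage $0$. Taking $j=k$ and $j=k+\ell$ gives $I_{k+1}\sqsubseteq\Psi(I_k)\sqsubseteq I_{k+\ell+1}$. By induction, $I_k\sqsubseteq\Psi^k(I_0)\sqsubseteq I_{(\ell+1)k}$, so the two iterations have the same eventual values. ∎

### Ordering the Operators

The next proposition contains all the reasoning about priorities that the inclusions need.

**Proposition 2** *For fixed $d$, each of $\mathsf N,\mathsf T,\mathsf S$ preserves $\le$ in its first argument and reverses it in its second. For all valuations $x,y$,*

$$\mathsf N(x,y)\le\mathsf T(x,y)\le\mathsf S(x,y).$$

*Proof.* The first claim holds because $x$ occurs only unnegated and $y$ only negated. For the second it suffices to show $\nu\le\tau\le\sigma$.

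Consider the disjunct of $\nu$ indexed by $r$. It is at most $x(r)$, and so at most the first conjunct of $\tau$. It is also at most the conjunct indexed by any $s$: if $r>s$, take $t=r$, and otherwise use $\overline{y(s)}$. Hence $\nu\le\tau$.

For $\tau\le\sigma$ we may assume $\tau>0$. Then some $r\in R_{sd}[q]$ has $x(r)\ge\tau$. Among these choose $r$ maximal for the transitive closure of $>$. If $s>r$, maximality gives $x(t)<\tau$ for every $t>s$. The conjunct indexed by $s$ is at least $\tau$, so $\overline{y(s)}\ge\tau$. Thus the disjunct of $\sigma$ indexed by $r$ is at least $\tau$. ∎

## Relationships

### The Inclusion Theorem

We consider the following tags:

- $\Delta$ refers to `definitely`, which is the same in all three programs.
- $\partial_{a,ntd}$ and $\Sigma_{a,ntd}$ refer to `defeasibly` and `supported` in the program with $c13$.
- $\partial_a$ and $\Sigma_a$ refer to these predicates in the program with $c11$.
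- $\partial$ and $\Sigma$ refer to them in the program with $c5$.

For a tag $\lambda$, let $+\lambda$ and $-\lambda$ be the sets of literals at which its predicate has value $1$ and $0$, respectively. ABGM's theorem consists of the first four inclusions below and their strictness.

**Theorem 3** *Under Kunen's semantics, every defeasible theory (with finitely many rules, possibly containing variables, and an acyclic superiority relation) satisfies*

$$+\Delta\subseteq+\partial_{a,ntd}\subseteq+\partial_a\subseteq+\partial\subseteq+\Sigma\subseteq+\Sigma_a\subseteq+\Sigma_{a,ntd},$$

*and the reverse inclusions for the negative tags. There is a theory in which all these inclusions are strict.*

*Proof.* We show by induction that

$$n_k\le a_k\le b_k\le b'_k\le a'_k\le n'_k. \tag{1}$$

At $k=0$ all six are equal. If (1) holds at $k$, then Proposition 2 gives

$$\mathsf N(n_k,n'_k)\le\mathsf T(a_k,a'_k)\le\mathsf T(b_k,b_k)\le\mathsf S(b'_k,b_k)\le\mathsf S(a'_k,a_k)\le\mathsf S(n'_k,n_k),$$

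because, from left to right, the operators and the first arguments weakly increase and the second arguments weakly decrease. This is (1) at $k+1$.

Also $d_k\le n_{k+1}$, by the definition of $\mathsf N$. Writing limits without subscripts, we obtain

$$d\le n\le a\le b\le b'\le a'\le n'.$$

In this chain a value $1$ passes to the right and a value $0$ to the left. By Proposition 1, these are the positive and negative inclusions. Example 1 shows strictness. ∎

**Example 1** Take no facts and the rules

$$
\begin{array}{llll}
r_0:\ \Rightarrow e\\
r_1:\ \Rightarrow p & r_2:\ \Rightarrow p & r_3:\ \Rightarrow\neg p & r_4:\ \Rightarrow\neg p\\
r_5:\ \Rightarrow u & r_6:\ \Rightarrow\neg u & r_7:\ \Rightarrow w & r_8:\ u\Rightarrow\neg w\\
r_9:\ \Rightarrow g & r_{10}:\ w\Rightarrow\neg g & r_{11}:\ \Rightarrow h & r_{12}:\ p\Rightarrow\neg h
\end{array}
$$

with $r_1>r_3$, $r_2>r_4$, $r_{10}>r_9$ and $r_{12}>r_{11}$. The theory is finite and propositional, so the limits satisfy the recurrences as equations. Since $d=0$, the operators reduce to $\nu,\tau,\sigma$.

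- The rule for $e$ is unopposed, so $d(e)=0$ and $n(e)=1$.
- Rules $r_1,r_2$ together beat both attackers of $p$, but neither does so alone. Hence $n(p)=0$ and $a(p)=1$.
- Neither of $r_5,r_6$ beats the other, so $b(u)=0$ and $b'(u)=a'(u)=1$.
- $a(w)=\overline{a'(u)}=0$ and $b(w)=\overline{b(u)}=1$.
- $b'(g)=\overline{b(w)}=0$ and $a'(g)=\overline{a(w)}=1$.
- $a'(h)=\overline{a(p)}=0$ and $n'(h)=\overline{n(p)}=1$.

Each adjacent pair in the chain takes the values $0,1$ at some literal, so both its inclusions are strict.

### The Role of the Semantics

The framework of ABGM also admits other semantics for the same clauses. The inclusion theorem does not hold for all of them, as the following example shows.

**Example 2** Take no facts and the rules

$$r:\ \Rightarrow p\qquad s:\ \Rightarrow\neg p\qquad t:\ p\Rightarrow p\qquad r':\ \Rightarrow q\qquad s':\ p\Rightarrow\neg q$$

with $t>s$ and $s>r$, under the well-founded semantics (Van Gelder, Ross and Schlipf 1991). In the program with $c11$, rule $r$ is beaten, so `supported(p)` can be derived only from itself and is false. Hence `defeasibly(q)` is true. In the program with $c5$, `defeasibly(p)` depends on itself through the two negations in $c4$ and $c5$, and is undefined. So is `defeasibly(q)`. Thus $+\partial_a\not\subseteq+\partial$ under this semantics.

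### Comparison with Earlier Work

Several ingredients are borrowed. Induction on stages, unfolding of the meta-program, and the chain with three forms of support all occur in (Governatori and Maher 2017), which builds on (Billington, Antoniou, Governatori and Maher 2010). Three-valued interpretations of $DL$ appear in (Maher 2002). Separating positive and negative occurrences into two arguments is standard in fixpoint semantics (Denecker, Marek and Truszczyński 2000). The choice of a maximal rule is a form of the familiar acyclicity argument for the consistency of $DL$, a result of (Billington 1993).

The simplification comes from isolating Proposition 2, which has three effects.

- The proof-theoretic presentation has separate inference rules for $+\lambda$ and $-\lambda$, and both earlier theorems have positive and negative parts. Here one inequality expresses both, so no dual argument is needed.
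- The links of the chain need no individual treatment. The ten inclusions expressed by (1) follow together from $\nu\le\tau\le\sigma$, which is proved once, outside the induction.
- The stages of the full meta-program also carry values for `overruled`, `defeated` and `beaten`. Our induction hypothesis is (1) alone, and it needs no coherence or consistency lemma.

This comparison rests on the formulations and the account of the method in the main text of (Governatori and Maher 2017). We have not examined the detailed proofs of either earlier paper. The 2017 theorem also covers annotated theories and ambiguity blocking without team defeat, which lie outside ABGM's theorem and are not treated here.

## Conclusion

We have proved ABGM's inclusion theorem, with strictness and the negative inclusions, for finite rule sets with acyclic priorities under Kunen's semantics. The proof rests on two observations. If one rule beats every attacker, then so does its team. If a team beats every attacker, then a maximal member of the team is unbeaten. Monotonicity carries these two facts through the recursion.

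## References

[Antoniou, Billington, Governatori and Maher 2000] G. Antoniou, D. Billington, G. Governatori and M.J. Maher. 2000. A Flexible Framework for Defeasible Logics. In *Proc. AAAI-2000*, 405–410. Numbering follows arXiv:cs/0003013.

[Billington 1993] D. Billington. 1993. Defeasible Logic is Stable. *Journal of Logic and Computation* 3.

[Billington, Antoniou, Governatori and Maher 2010] D. Billington, G. Antoniou, G. Governatori and M.J. Maher. 2010. An Inclusion Theorem for Defeasible Logics. *ACM Transactions on Computational Logic* 12(1), Article 6.

[Denecker, Marek and Truszczyński 2000] M. Denecker, V.W. Marek and M. Truszczyński. 2000. Approximations, Stable Operators, Well-Founded Fixpoints and Applications in Nonmonotonic Reasoning. In J. Minker (ed.): *Logic-Based Artificial Intelligence*, 127–144, Kluwer.

[Fitting 1985] M. Fitting. 1985. A Kripke-Kleene Semantics for Logic Programs. *Journal of Logic Programming* 2: 295–312.

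[Governatori and Maher 2017] G. Governatori and M.J. Maher. 2017. Annotated Defeasible Logic. *Theory and Practice of Logic Programming* 17. arXiv:1707.04734.

[Kunen 1987] K. Kunen. 1987. Negation in Logic Programming. *Journal of Logic Programming* 4: 289–308.

[Maher 2002] M.J. Maher. 2002. A Model-Theoretic Semantics for Defeasible Logic. In *Proc. PCL 2002*. arXiv:cs/0207086.

[Maher and Governatori 1999] M.J. Maher and G. Governatori. 1999. A Semantic Decomposition of Defeasible Logics. In *Proc. AAAI-99*, 299–305.

[Nute 1994] D. Nute. 1994. Defeasible Logic. In *Handbook of Logic in Artificial Intelligence and Logic Programming Vol. 3*, 353–395, Oxford University Press.

[Van Gelder, Ross and Schlipf 1991] A. Van Gelder, K. Ross and J.S. Schlipf. 1991. The Well-Founded Semantics for General Logic Programs. *Journal of the ACM* 38: 620–650.
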